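# Sampling near the Point of Least Density Distributes Solutions Uniformly over the Pareto Front

Claude

*Autonomous unpublished manuscript*

In this paper, we ask whether exploring the sparsest part of a Pareto front, one point at a time, produces uniformly distributed solutions. With two objectives the front is ordered, and van Zwet's theorem on Kakutani's interval splitting answers the question. For more objectives, Ju and Kim replaced the order by a density function and asserted uniformity without proof. We show that selection with a fixed bandwidth fails. We then prove that uniformity holds almost surely, for any number of objectives and at a polynomial rate, when the density function determines its own bandwidth and the trial point is drawn at random near its minimizer. The theorem covers every sharing function on the projection hyperplane. For the largest empty ball rule it also gives uniformity in surface area on curved and disconnected fronts. In particular, the Kakutani–van Zwet theorem holds in every dimension.

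## 1. Introduction

Many methods for Pareto front approximation keep a list of solutions and explore where the list is sparse. BIMADS (Audet, Savard and Zghal, 2008) finds such a place from the gaps between consecutive solutions, which requires two objectives. The trust region method of Ju and Kim (2022) uses the density function of Farhang-Mehr and Azarm (2002), which needs no order. Their convergence theorem concerns Pareto criticality, as do the stronger results for front descent methods (Lapucci, Mansueto and Pucci, 2024). These theorems do not describe the distribution of the points.

On an interval, Kakutani asked whether repeatedly inserting a uniform random point in the longest gap gives a uniformly distributed sequence. This was proved by Lootgieter (1977) and van Zwet (1978). Other splitting rules on an interval were treated by Junge (2015) and by Maillard and Paquette (2020). Higher-dimensional versions (Carbone and Volčič, 2007; Smilansky, 2018) subdivide tiles by a fixed substitution. In all these models, splitting one piece leaves the others intact. Empty balls in dimension two or more overlap, so one insertion changes the neighboring holes, and its effect can propagate.

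Inserting a point at or near the center of the largest empty ball gives covering and separation radii of optimal order (Gonzalez, 1985; Pronzato and Zhigljavsky, 2021). However, such bounds determine the local number of points only up to a constant factor, and greedy sequences need not be uniformly distributed (López García and Saff, 2010). Minimizers of hypersingular Riesz energy are uniformly distributed (Hardin and Saff, 2005), but they require moving all the points. We know of no earlier proof of uniformity for the largest empty ball rule or for a sharing function rule in dimension at least two.

We obtain three results. (1) With a self-tuned bandwidth, sampling near the point of least density gives a uniformly distributed sequence on the projection hyperplane. The error is polynomially small, and the rescaled bandwidth converges. (2) For the largest empty ball rule, the same holds on the front itself with respect to surface area, even with inexact steps. These two results form Theorem 4.10. (3) Uniformity fails for the fixed bandwidth selection rule, and it can fail without randomness.

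Several ingredients have precedents. Sharing functions are due to Goldberg and Richardson (1987), and adaptive sharing distances appear in Tan et al. (2003). Chew (1997) inserted random points near the centers of empty balls. We index the process by its largest gap, as van Zwet did, and we use Doeblin's coupling. Bounding influence by chronological chains is familiar from random sequential packing (Penrose and Yukich, 2002). There the arrival times are independent. Here the configuration itself fixes the order of the steps, which is the main difficulty.

Section 2 defines the density function and Section 3 the algorithm. Section 4 proves convergence. Section 5 gives examples and counterexamples, and Section 6 concludes.

## 2. Multiobjective optimization

### 2.1. *Problem statement*

Consider
$$\min_{x\in\Omega}F(x),\qquad F=(f_1,\dots,f_p),\tag{2.1}$$
where $\Omega\subset\mathbf R^n$ is compact and $F$ is continuous.

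**Definition 2.1.** The Pareto front $\mathcal P$ is the set of $f\in F(\Omega)$ such that no other $f'\in F(\Omega)$ satisfies $f'\le f$ componentwise.

Fix a unit vector $\mathbf j$ with positive components. Let $\Pi=\mathbf j^\perp$ be the projection hyperplane, and let $\Pr$ be the orthogonal projection onto it. We place points in a compact $d$-dimensional set $M$, with two settings in mind.

- In the *projected setting*, $M$ is a convex body in $\Pi$ that contains $\Pr(\mathcal P)$, and $d=p-1$.
- In the *intrinsic setting*, $M$ is the closure of $\mathcal P$.

Distances are Euclidean, $B(z,r)$ is an open ball, and $\operatorname{vol}$ is $d$-dimensional volume.

### 2.2. *Density function*

#### 2.2.1. *Decreasing functions and bandwidth*

Fix a sharing function $\phi(r)=\max\{1-r^\alpha,0\}$ with $\alpha\in\mathbf N$, and a threshold $\tau\ge0$.

**Definition 2.2.** For a locally finite set $X$, the density and the local bandwidth at $z$ are
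$$D_\sigma(z,X)=\sum_{y\in X}\phi\Big(\frac{|z-y|}{\sigma}\Big),\qquad R(z,X)=\inf\{\sigma>0:D_\sigma(z,X)>\tau\}.$$
The local bandwidth is finite exactly when $\#X>\tau$.

**Lemma 2.3.**

(i) $R(z,X)<t$ if and only if $D_t(z,X)>\tau$. In that case $R(z,X')\le R(z,X)$ for every $X'\supset X\cap B(z,t)$.

(ii) $R(z,X)\ge\operatorname{dist}(z,X)$, with equality if $\tau=0$. If $B(z,t/2)$ contains more than $2\tau$ points of $X$, then $R(z,X)<t$.

(iii) For fixed $\#X>\tau$, the function $R$ is continuous and semialgebraic in $z$ and the points of $X$. It is invariant under isometries and homogeneous of degree one.

**Proof.** The density is continuous and nondecreasing in $\sigma$, only points of $B(z,\sigma)$ contribute to it, and $\phi>1/2$ on $[0,1/2)$. These facts and the definition give everything except lower semicontinuity.

Let $0<t<t'<R(z,X)$. If $D_t(z,X)<\tau$, this persists under small perturbations. Otherwise $D_t=D_{t'}=\tau$. Then the points in $B(z,t')$ all coincide with $z$ and their number is $\tau$, so $D_t\le\tau$ persists. In both cases $R\ge t$ nearby. $\square$

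The next lemma provides a pattern that covers space and from which no point can be removed.

**Lemma 2.4.** There are a periodic set $Y\subset\mathbf R^d$ and numbers $\varepsilon_0\in(0,1)$ and $\theta\in(1/2,1)$, depending only on $d,\alpha,\tau$, such that the balls $B(y,\varepsilon_0)$, $y\in Y$, are disjoint and the following holds. Choose any $\tilde y\in B(y,\varepsilon_0)$ for each $y$, and let $\tilde Y$ be the resulting set.

(i) For every $z$, $\;R\big(z,\{\tilde y:B(y,\varepsilon_0)\subset B(z,\theta)\}\big)<1$.

(ii) For every $y\in Y$ there is $z\in B(y,1)$ with $R(z,\tilde Y\setminus\{\tilde y\})>1$.

**Proof.** Write $m(Z)=\sup_zR(z,Z)$. Take an integer $N$ with $m(N^{-1}\mathbf Z^d)<1/2$. This grid has finitely many $10\mathbf Z^d$-periodic subsets. Choose $t\in(1/2,1)$ different from all their values of $m$, and take a minimal such subset with $m<t$. Dilate it by $1/t$ to obtain $Y$. Then $m(Y)<1$, and deleting the periodic orbit $O$ of any $y\in Y$ gives $m(Y\setminus O)>1$.

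Take $z$ with $R(z,Y\setminus O)>1$. By Lemma 2.3(i), $B(z,1)$ meets $O$, and by periodicity we may assume that it contains $y$. The other points of $O$ are farther than $9$ from $z$, so $R(z,Y\setminus\{y\})>1$. There are finitely many orbits, so Lemma 2.3 gives (ii) for small $\varepsilon_0$.

Next choose $m'$ with $\max\{m(Y),1/2\}<m'<1$. The continuous periodic function $D_{m'}(\cdot,Y)$ has minimum greater than $\tau$. Perturbing the points of $Y\cap B(z,m')$ changes their contribution by $O(\varepsilon_0)$. Hence (i) holds with $\theta=m'+\varepsilon_0$ for small $\varepsilon_0$. $\square$

#### 2.2.2. *Selecting the reference point*

All ties are broken lexicographically in fixed orthonormal coordinates. When $M$ lies in a $d$-dimensional affine subspace, we use coordinates of that subspace.

**ALGORITHM 1. (SELECTION WITH A SELF-TUNED BANDWIDTH)**

**Step 1.** Compute $\sigma=\max_{z\in M}R(z,X)$.

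**Step 2.** Let $z$ be the first maximizer.

**Step 3.** The reference point is the point of $X$ nearest to $z$.

By Lemma 2.3(i), $D_\sigma(\cdot,X)\ge\tau$ on $M$, with equality at $z$. Thus $z$ is a point of least density. If $\tau=0$, then $B(z,\sigma)$ is the largest empty ball centered in $M$.

This differs from the rule of Ju and Kim in two ways. The bandwidth adapts, and the density is minimized over $M$ instead of over $X$. In the projected setting, the selection uses no evaluations of $F$.

## 3. Trust region sampling for multiobjective optimization

### 3.1. *Trial point*

A point $y\in\Pi$ is turned into a solution by the scalarization of Pascoletti and Serafini (1984):
$$\min\{t:\ F(x)\le y+t\mathbf j,\ x\in\Omega\}.\tag{3.1}$$

**Lemma 3.1.** If $y=\Pr(f)$ with $f\in\mathcal P$, then every solution of (3.1) has $F(x)=f$.

**Proof.** Write $f=y+\bar t\,\mathbf j$. The value $\bar t$ is feasible, so a solution satisfies $F(x)\le f$. Definition 2.1 gives equality. $\square$

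### 3.2. *Algorithm*

**ALGORITHM 2. (LEAST DENSITY SAMPLING)**

**Input:** a finite set $X_0\subset M$ with $\#X_0>\tau$, and a profile $g:[0,\infty)\to[0,\infty)$. Set $k=0$.

**Step 1: (Reference point)** Apply Algorithm 1 to $X_k$, obtaining $\sigma_k$, $z_k$ and a reference point.

**Step 2: (Trust region)** In the *aimed version*, set $\hat z_k=z_k$. In the *blind version*, let $\hat z_k$ be the reference point.

**Step 3: (Trial point)** Draw $y_{k+1}\in M$ with density proportional to $g(|y-\hat z_k|/\sigma_k)$. Solve (3.1) at $\Pr(y_{k+1})$.

**Step 4: (Updating)** Set $X_{k+1}=X_k\cup\{y_{k+1}\}$, increase $k$, and go to Step 1.

## 4. Convergence analysis

The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.** $M$ is a nonempty compact subset of an embedded $d$-dimensional $C^2$ submanifold $S\subset\mathbf R^p$, and $\operatorname{vol}(M\cap B(z,r))\ge cr^d$ for $z\in M$ and $r\le1$. Let $\partial M$ be its boundary relative to $S$. For some $a\in(0,1]$ and all small $r$, the $r$-neighborhood of $\partial M$ in $S$ has volume at most $Cr^a$.

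**Assumption 2.** The profile $g$ is bounded and nonincreasing, and it vanishes on $(L-1,\infty)$ for some $L>1$. In the aimed version $g(\theta)>0$, with $\theta<1$ from Lemma 2.4. In the blind version $g(2)>0$.

Put $r_k=R(z_k,X_k)$. We call $z_k$ the *location* and $r_k$ the *radius* of the step. In Algorithm 2 we have $r_k=\sigma_k$. Assumptions 1 and 2 imply that, conditionally on the past,
$$|y_{k+1}-z_k|\le Lr_k,\qquad y_{k+1}\text{ has density at most }Cr_k^{-d},\qquad \mathbf P(|y_{k+1}-z_k|<r_k/8)\ge c_0>0.\tag{4.1}$$

**Assumption 3.** One of the following holds.

(a) $S$ is an affine subspace. The values of $\alpha$ and $\tau$ and the version are arbitrary.

(b) $\tau=0$ and the aimed version is used. In this case the steps may be inexact. The location may be any $z_k\in M$ with $r_k\ge\max\{\sigma_k/2,\ \sigma_k-C\sigma_k^{1+a}\}$. The trial point may have any law on $M$ that satisfies (4.1) and is within $C\sigma_k^a$, in total variation, of the law of Step 3 with $r_k$ in place of $\sigma_k$.

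We show that the process near a given point forgets its past and its surroundings. With positive probability it builds the pattern of Lemma 2.4 in a window, whatever its history. Outside influence is then unlikely ever to cross that window. We begin with two counting lemmas.

Call $Q_1,\dots,Q_n$ an *$s$-family* if these sets have diameter at most $Cs$ and every ball of radius $\rho\ge s$ meets at most $C(\rho/s)^d$ of them. Examples are disjoint cubes of side $5s$ in $\mathbf R^d$, and the pieces into which a grid of mesh $s$ cuts $M$.

**Lemma 4.1.** Consider steps satisfying (4.1), between which other points may be added arbitrarily. Let $Q_1,\dots,Q_n$ be an $s$-family. Let $E_k\subset\bigcup Q_i$ be determined before $y_{k+1}$ is drawn, with $\operatorname{vol}(E_k\cap Q_i)\le\eta s^d$ for all $i$. Let $H$ count the steps with $r_k>s/4$ and $y_{k+1}\in E_k$. Then $\mathbf EH\le C_1\eta n$, and
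$$\mathbf Ee^{\lambda H}\le\exp\big(C_1(e^\lambda-1)\eta n\big)\qquad\text{if }\lambda\ge0\text{ and }C_1(e^\lambda-1)\eta\le1.$$

**Proof.** For each $\rho=2^js$ with $j\ge-1$, partition space into cubes of diameter $\rho/8$, called *cells*. A step belongs to a cell if its radius is in $(\rho/2,\rho]$ and its location is in that cube. Call the step *central* if $|y_{k+1}-z_k|<r_k/8$.

The point of a central step lies in $B(z',r'/2)$ for every later step $(z',r')$ of the same cell. By Lemma 2.3(ii), each cell therefore has at most $2\tau+1$ central steps.

Suppose that $n_A$ of the sets $Q_i$ lie within $L\rho$ of the cell $A$. A step of $A$ hits $E_k$ with conditional probability at most $q_A=C\eta n_A(s/\rho)^d$. We have $q_A\le C\eta$. For each $\rho$, each $Q_i$ is counted by boundedly many cells, so $\sum_Aq_A\le C\eta n$.

Put $b_A=2(e^\lambda-1)q_A/c_0$, which is at most $1$ if $C_1$ is large. Let $I$ and $J$ indicate that a step of $A$ is a hit and is central, respectively. Then
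$$e^{\lambda I-b_AJ}\le1+(e^\lambda-1)I-(1-e^{-b_A})J.$$
The right side has conditional mean at most $1$, because $1-e^{-b_A}\ge b_A/2$. The product of the left sides over the steps is thus a supermartingale. Hence $\mathbf Ee^{\lambda H}\le\exp((2\tau+1)\sum_Ab_A)$, which is the exponential bound. Letting $\lambda\to0$ gives the bound on $\mathbf EH$. $\square$

The proof also shows that the expected number of steps in a cell is at most $(2\tau+1)/c_0$. So $\sigma_k$ decreases to $0$ almost surely. We write $X(t)$ for the first $X_k$ with $\sigma_k\le t$.

**Lemma 4.2.** Let $Q$ be a probability space, and let $\mathcal B\subset Q^l$ be a symmetric set of measure less than $\eta^l$. To each finite $X\subset Q$ one can assign a set $E(X)$ of measure at most $(\#X+1)^l\eta$ with the following property. If points are added one at a time to the empty set, and each avoids the set $E$ of its predecessors, then no $l$ of them form a tuple in $\mathcal B$.

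**Proof.** Call an $i$-tuple *safe* if the corresponding section of $\mathcal B$ has measure less than $\eta^{l-i}$. For $i=l$, this means that the tuple is not in $\mathcal B$. The empty tuple is safe.

By Fubini's theorem and Markov's inequality, the points that extend a given safe tuple to an unsafe one have measure less than $\eta$. Let $E(X)$ be the union of these sets over all safe tuples from $X$ of length less than $l$. By induction, every tuple listed in order of arrival is safe. $\square$

We next describe the process as seen from two points, with arbitrary behavior elsewhere.

**Definition 4.3.** Take *anchors* $w_1,w_2\in\mathbf R^d$ at distance at least $10L$, and put
$$V=\bigcup_i\overline B(w_i,L+1),\qquad U=\bigcup_iB(w_i,1).$$
A *local process* is a random increasing sequence of finite sets $X_k\subset\mathbf R^d$ whose *clock* $\max_VR(\cdot,X_k)$ is at most $1$. Before each step, that step is declared regular or external.

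- A *regular* step applies Algorithm 1 on $V$, obtaining a radius $r$ and a location $z$. It adds a point whose conditional density on $\mathbf R^d$ is proportional to $g(|y-\hat z|/r)$, with $\hat z$ as in Algorithm 2.
- An *external* step adds an arbitrary point outside $U$, or adds nothing.

Declarations and external points may depend on the past and on additional randomness. Infinitely many steps must be regular.

Regular steps satisfy (4.1), so the clock tends to $0$. We write $X(t)$ for the first set with clock at most $t$. Constants concerning local processes depend only on $d,\alpha,\tau,g,L$ and the version.

**Remark 4.4.** Suppose that the exact rule is run on a compact subset of $\mathbf R^d$ containing $V$, with radii at most $1$. Suppose also that the sampling law is not truncated for locations in $V$. Declaring all other steps external gives a local process. The two meanings of $X(t)$ agree inside $U$, since only regular steps add points there.

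From now on, the points $\tilde y$ of Lemma 2.4 are independent and uniform in their balls.

**Lemma 4.5.** For $W\ge4$ and $\delta\in(0,1]$ there is $\kappa>0$ with the following property. Suppose that a local process currently has clock at most $s\le1$ and no point within $\delta s$ of the anchors. Put $h=\delta s/(2W)$ and $\mathcal W=\bigcup_iB(w_i,Wh)$. Then the conditional law of $X(h)\cap\mathcal W$ is at least $\kappa$ times the law of $h\tilde Y\cap\mathcal W$.

**Proof.** Only regular steps located within $(L+1)s$ of an anchor can add points to $\bigcup_iB(w_i,2Wh)$. We steer these steps onto $h\tilde Y$.

Consider such a step, with location $z$ and radius $r>h$, and suppose that all earlier ones were steered. By Lemma 2.4(i), some unused $y\in Y$ satisfies $B(hy,h\varepsilon_0)\subset B(z,\theta h)$. Otherwise we would have $r<h$. Designate the first such $y$.

The new point has density at least $cs^{-d}$ on $B(z,\theta r)$. Its law therefore dominates $\kappa_1$ times the uniform law on $B(hy,h\varepsilon_0)$, where $\kappa_1>0$ does not depend on $s$. Toss an independent coin with success probability $\kappa_1$. On success add $h\tilde y$, which has not been examined before. On failure use the residual law and stop steering.

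At most $K=K(W,\delta)$ points of $Y$ can ever be designated. The event that the first $K$ coins succeed has probability $\kappa=\kappa_1^K$ and is independent of $\tilde Y$. On this event, every point of $X(h)$ within $2Wh$ of an anchor belongs to $h\tilde Y$.

Suppose that, on this event, some $h\tilde y\in\mathcal W$ is missing from $X(h)$. Lemma 2.4(ii) gives a point $z$ within $(W+2)h$ of an anchor with $R(z,h(\tilde Y\setminus\{\tilde y\}))>h$. But $X(h)\cap B(z,2h)\subset h(\tilde Y\setminus\{\tilde y\})$ and $R(z,X(h))\le h$. This contradicts Lemma 2.3(i). $\square$

Put $\ell=2(L+1)$. A *chain* is a chronological sequence of regular steps in which a step of radius $r$ is followed by one located within $\ell r$ of it.

**Lemma 4.6.** Rescale a local process so that $h=1$, and suppose that $X(1)\cap\mathcal W=\tilde Y\cap\mathcal W$. For $j\ge0$, let $\mathcal E_j$ be the event that some chain has all its radii in $(2^{-j-1},2^{-j}]$, all its locations in $\bigcup_iB(w_i,W/2)$, and its two ends at least $W2^{-j/2}/20$ apart. For $W>6\sqrt d$,
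$$\mathbf P(\mathcal E_j)\le C(W2^j)^d\exp(-cW2^{j/2}),$$
where $c$ and $C$ do not depend on $W$ or $j$.

**Proof.** Put $s=2^{-j}$.

*Extracting disjoint boxes.* Select the first step of the chain. Given a selected step, select the successor of the last step located within $6\sqrt d\,s$ of it, as long as that successor exists. Selected locations are more than $6\sqrt d\,s$ apart, and consecutive ones are at most $(6\sqrt d+\ell)s$ apart. We therefore obtain at least $n=\lceil cW2^{j/2}\rceil$ steps, and we keep the first $n$.

For each, take the grid cube of side $s$ containing its location, and let $Q_i$ be the concentric cube of side $5s$. These boxes are disjoint and lie in $\mathcal W$. There are at most $C(W2^j)^dC_2^n$ possible sequences of boxes.

Divide $(s/2,s]$ into $m$ equal intervals, and let $I_i$ contain the $i$-th radius. Radii do not increase with time, so there are at most $2^{n+m}$ sequences of intervals. Put $\chi=1/(2eC_2)$. It suffices to find a constant $m$ for which each fixed choice of boxes and intervals has probability at most $2\chi^n$.

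*A prescribed radius is rare.* The $i$-th location is a local maximizer of $R(\cdot,X_k)$. Near it, $R(\cdot,X_k)=R(\cdot,X_k\cap Q_i)$ by Lemma 2.3(i). So, with $l=\#(X_k\cap Q_i)$, these points form a tuple in
$$\mathcal B_{i,l}=\{Z\in Q_i^l:\ R(\cdot,Z)\text{ has a local maximum with value in }I_i\}.$$

Any function on $\mathbf R^d$ has countably many local maximum values, since each is its maximum over a rational ball. Here these sets of values form a semialgebraic family indexed by $Z$. The fibers of such a family have a uniformly bounded number of connected components (Bochnak, Coste and Roy, 1998). Hence there are at most $C(l)$ local maximum values.

Place the origin at the center of $Q_i$. By homogeneity, each ray $\{\rho Z:\rho>0\}$ meets $\mathcal B_{i,l}$ in a set of measure at most $C(l)/m$ with respect to $d\rho/\rho$. Polar coordinates in $\mathbf R^{dl}$ give
$$\operatorname{vol}_{dl}(\mathcal B_{i,l})\le C'(l)\,m^{-1}\operatorname{vol}_{dl}(Q_i^l).\tag{4.2}$$

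*Many boxes at once.* Reveal the points $\tilde y$ whose balls meet $\mathcal W$ one at a time, and then run the process. Lemma 4.1 remains true, with a larger $C_1$, when hits by these points are included. Indeed, their densities are bounded, $s\le1$, and each box meets boundedly many balls $B(y,\varepsilon_0)$. Their conditional hit probabilities therefore have deterministic bounds with sum at most $C\eta n$.

Let $N$ be the number of points of $X(s/2)$ in the boxes. Lemma 4.1 gives $\mathbf Ee^{cN}\le e^n$. Choose $K$ so that $\mathbf P(N\ge Kn/2)\le\chi^n$. If $N<Kn/2$, at least $n/2$ boxes contain at most $K$ points.

Apply Lemma 4.2 to $\mathcal B_{i,l}$ for all $l\le K$. While $Q_i$ contains at most $K$ points, let $E_k\cap Q_i$ be the union of the resulting sets. Afterwards let it be empty. By (4.2), its volume is at most $\eta s^d$, where $\eta\to0$ as $m\to\infty$.

Each box with at most $K$ points must receive a hit, because its points formed a tuple in some $\mathcal B_{i,l}$. Lemma 4.1 with $e^\lambda-1=1/(C_1\eta)$ gives
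$$\mathbf P(H\ge n/2)\le e^n(C_1\eta)^{n/2}.$$
This is at most $\chi^n$ for a sufficiently large constant $m$. $\square$

**Lemma 4.7.** There is $\beta>0$ with the following property. Let $X$ and $X'$ be local processes with the same anchors and no initial point within $\delta\le1$ of them. They can be coupled so that, for every $t\le\delta$,
$$\mathbf P\Big(X(t)\text{ and }X'(t)\text{ differ in }\bigcup_iB(w_i,t)\Big)\le C(t/\delta)^\beta.$$

**Proof.** Fix $W\ge20\ell$ so large that the bounds of Lemma 4.6 have sum at most $1/2$. Each process draws its declarations and external points from their conditional law given its own past.

The coupling proceeds in rounds. A round starts with a number $\Delta$ such that neither process has a point within $\Delta$ of the anchors. Initially $\Delta=\delta$.

*Stage 1.* Run the processes independently until their clocks are at most $\Delta$. By Lemma 4.1, there is a constant $\delta_0\in(0,1]$ such that, with probability at least $1/2$, no point falls within $\delta_0\Delta$ of the anchors. If one does, the round ends at $t_e=\Delta$.

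*Stage 2.* Put $h=\delta_0\Delta/(2W)$. By Lemma 4.5, we can couple the two runs down to clock $h$ so that both sets equal $h\tilde Y$ in $\mathcal W$ on an event of probability $\kappa$ independent of $\tilde Y$. To do so, first draw the two restrictions to $\mathcal W$, and then draw each run conditionally on its restriction. If the event fails, the round ends at $t_e=h$.

*Stage 3.* Use units in which $h=1$. For $j=0,1,\dots$, run both processes down to clock $2^{-j-1}$ as follows. A process that has reached this value waits. Otherwise it performs external steps until its next step is regular.

If the two pending steps have the same radius and location, both processes move with the same value of $(y-\hat z)/r$. Otherwise only the process with the larger clock moves, with ties going to the earlier location. If $\mathcal E_j$ occurs for $X$, the round ends at $t_e=2^{-j-1}h$.

We claim that the processes agree in $\bigcup_iB(w_i,1)$ throughout Stage 3 if no $\mathcal E_j$ occurs. Call a point a *discrepancy* if it belongs to only one process. A discrepancy in $\mathcal W$ can be created in two ways.

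- One process moves alone, at $(z,r)$. The other then has $R(z,\cdot)<r$. By Lemma 2.3(i), it has a point in $B(z,r)$ that the mover lacks.
- Both move, with different reference points. Then $\overline B(z,r)$ contains a discrepancy.

Suppose that $B(w_i,1)$ contains a discrepancy. Trace these causes backwards until a point outside $\mathcal W$ is reached. This gives a chronological sequence of moves with nonincreasing radii, in which a move of radius $r$ is followed by one within $(L+1)r$.

A move of $X'$ alone is caused by a point of $X$. So $X$ takes part in at least one of any two consecutive moves. Its steps therefore form a chain that starts within $\ell$ of the complement of $\mathcal W$ and ends within $\ell$ of $w_i$.

After its last visit outside $B(w_i,W/2)$, this chain covers a distance of at least $W/2-2\ell$. If no $\mathcal E_j$ occurs, it covers at most
$$\sum_{j\ge0}\big(W2^{-j/2}/20+\ell2^{-j}\big)<W/5+2\ell.$$
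These bounds contradict $W\ge20\ell$, and the claim follows.

*Repeating the rounds.* Return to the original units. Given the past, a round never ends with probability at least $\kappa/4$. If it ends, start the next with $\Delta'$ equal to the minimum of $t_e$ and the distance from the anchors to $X(t_e)\cup X'(t_e)$.

If $\Delta'<\lambda\Delta$ with $\lambda<1$, then either $t_e<\sqrt\lambda\,\Delta$, or a step of radius greater than $\sqrt\lambda\,\Delta$ landed within $\lambda\Delta$ of an anchor. Lemmas 4.6 and 4.1 bound the probabilities of these events by $C\sqrt\lambda$. Hence, for a small constant $\beta>0$,
$$\mathbf E\big[(\Delta/\Delta')^\beta\,\mathbf 1_{\{\text{the round ends}\}}\mid\text{past}\big]\le1-\kappa/8.$$

Let $\Delta_*$ be the value in the round that never ends. Summing over rounds gives $\mathbf E(\delta/\Delta_*)^\beta\le8/\kappa$. The required agreement holds whenever $t\le\delta_0\Delta_*/(2W)$, so Markov's inequality finishes the proof. $\square$

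**Lemma 4.8.** There are a law $\pi$ on the nonnegative integers and $\beta_1>0$ with the following property. Let $u$ be small, and let a local process have no initial point within $\sqrt u$ of the anchors. Then the joint law of $\#(X(u)\cap B(w_i,u))$, $i=1,2$, is within $Cu^{\beta_1}$ of $\pi\otimes\pi$ in total variation.

**Proof.** Fix a finite set $Z\subset B(0,L+2)\setminus\{0\}$ with $R(\cdot,Z)\le1$ on $\overline B(0,L+1)$. Consider the local process that starts from $(w_1+Z)\cup(w_2+Z)$ and makes only regular steps. Its two halves stay within $2L+1$ of their anchors and do not interact. Its two counts therefore have law $\pi_u\otimes\pi_u$, where $\pi_u$ does not depend on the anchors.

By Lemma 4.7, the counts of any process in the statement have law within $Cu^{\beta/2}$ of $\pi_u\otimes\pi_u$.

Now take $\lambda\in(0,1]$. Start the special process at $X(\lambda)$ and dilate it by $1/\lambda$. By Remark 4.4, this gives a local process with anchors $w_i/\lambda$. By Lemma 4.1, it has an initial point within $\sqrt u$ of them with probability at most $Cu^{d/2}$.

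Thus $\|\pi_{\lambda u}-\pi_u\|\le Cu^{\beta_1}$ uniformly in $\lambda$, with $\beta_1=\min\{\beta,1\}/2$. So $\pi_u$ converges at this rate to a law $\pi$. $\square$

We return to Algorithm 2. Put $N_t(v)=\#(X(t)\cap B(v,t))$.

**Lemma 4.9.** Suppose that Assumptions 1–3 hold. There is $\gamma>0$ such that the following holds for small $t$. If $v_1,v_2\in M$ are at distance at least $t^{1/4}$ from each other, from $\partial M$ and from $X_0$, then the law of $(N_t(v_1),N_t(v_2))$ is within $Ct^\gamma$ of $\pi\otimes\pi$.

**Proof.** Put $u=t^b$ and $s=t/u$, where $b\in(0,1/2]$ will be small. We observe the process from $X(s/2)$ onwards. By Lemma 4.1, this set has a point within $2s\sqrt u$ of $v_1$ or $v_2$ with probability at most $Cu^{d/2}$.

In case (a), dilate by $1/s$ and apply Remark 4.4 and Lemma 4.8. It remains to treat case (b).

*Flattening.* Put $\Lambda=2L+4$, and fix anchors at distance $10\Lambda$. The sets $S\cap B(v_i,\Lambda s)$ lie in $M$. Define a map $P$ on them by projecting onto the tangent plane at $v_i$, dilating by $1/s$, and applying an isometry onto $\mathbf R^d$, so that $Pv_i=w_i$. On each piece, $P$ changes distances and volumes by a factor $1+O(s)$, apart from the dilation.

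Let $Z_k$ be the image of the points of $X_k$ in the domain of $P$, and let $\varepsilon=Cs^a$ with $C$ large. Within distance $1$ of $V$,
$$\operatorname{dist}(\cdot,Z_k)\le\sigma_k/s+\varepsilon/2.$$
Call $z\in V$ *almost farthest* if $\operatorname{dist}(z,Z_k)\ge\sigma_k/s-\varepsilon/2$. If $Pz_k\in V$, then $Pz_k$ is almost farthest, and so is the exact maximizer on $V$. We consider steps with $\sigma_k>t/2$, and we take $b$ so small that $\varepsilon^{1/4}=o(u)$.

*Almost farthest points.* Let $\operatorname{rad}T$ be the radius of the smallest closed ball containing a finite set $T$. Call $T$ *minimal* if it has at least two points and deleting any point decreases this radius. By Helly's theorem, a minimal set has at most $d+1$ points.

Let $z$ be almost farthest, and put $r=\operatorname{dist}(z,Z_k)\le1$ and $\rho=\sqrt\varepsilon$. Let $T_0=Z_k\cap\overline B(z,r+3\rho)$, and let $o$ be the center of its smallest enclosing ball.

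For each unit vector $e$, some $y\in Z_k$ satisfies $|z+\rho e-y|\le r+\varepsilon$. This $y$ lies in $T_0$, and expanding the square gives $e\cdot(y-z)\ge-2\rho$. Taking $e$ in the direction of $z-o$, we obtain
$$(r+3\rho)^2\ge(\operatorname{rad}T_0)^2\ge|y-o|^2\ge r^2-4\rho^2+(|z-o|-2\rho)^2.$$
Pass to a minimal subset $T\subset T_0$ with the same enclosing ball. Then
$$|\operatorname{rad}T-r|\le3\sqrt\varepsilon,\qquad|z-o|\le C\varepsilon^{1/4}.\tag{4.3}$$

Call a set *generic* if the radii of its minimal subsets differ from one another, and from $u$, by more than $\varepsilon^{1/3}$. If $Z_k$ is generic, all almost farthest points have the same $T$ by (4.3). They are therefore within $C\varepsilon^{1/4}$ of one another.

*Genericity is likely.* Fix a nonempty finite set $T$, and put $\psi(o)=\max_{y\in T}|o-y|^2$. For $r\ge\operatorname{rad}T$,
$$G_r:=\{y:\operatorname{rad}(T\cup\{y\})\le r\}=\{\psi\le r^2\}+\overline B(0,r).$$
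The function $\psi-|\cdot|^2$ is convex. Hence $\psi(o')\ge\psi(o)+|o'-o|^2$ whenever $o$ lies on the segment from the minimizer of $\psi$ to $o'$. For bounded $r'>r$, the convex set $G_{r'}$ thus lies within $C\sqrt{r'-r}$ of $G_r$. It follows that $\operatorname{vol}(G_{r'}\setminus G_r)\le C\sqrt{r'-r}$.

Given two different minimal sets, vary a point that belongs to just one of them and keep the other points fixed. When comparing a radius with $u$, vary any point of that set. The preceding bound and Fubini's theorem show that, for $l\le2d+2$, the nongeneric $l$-tuples in $\bigcup_iB(w_i,\Lambda)$ have volume at most $C\varepsilon^{1/6}$. Every nongeneric set contains such a tuple.

By Lemma 4.1, $X(t/2)$ has more than $u^{-d-1}$ points in the domain of $P$ with probability at most $Cu$. Until that number is exceeded, the sets given by Lemma 4.2 have volume at most $C\varepsilon^cu^{-C}$. Apply Lemma 4.1 to their preimages, at scale $t$ and from the first iteration on. We conclude that the image of $X(t/2)$ is generic except with probability
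$$Cu+C\varepsilon^cu^{-C},\tag{4.4}$$
where the exponents depend only on $d$. Subsets of a generic set are generic, so this covers all earlier $Z_k$.

*Comparison with a local process.* We build a local process that copies $Z_k$. A step with $z_k\notin P^{-1}V$ is copied as an external step. It cannot add a point to $U$, because $r_k\le s/2$.

If $Pz_k\in V$, we make a regular step, with radius $r^*$ and location $z^*$. When $Z_k$ is generic,
$$|z^*-Pz_k|\le C\varepsilon^{1/4},\qquad|r^*-r_k/s|\le C\varepsilon.$$
Since $g$ is bounded, monotone and compactly supported, perturbing its argument by at most $\xi\le1$ changes $g(|\cdot|)$ by $O(\xi)$ in $L^1$. So the regular step can be coupled to equal $Py_{k+1}$ except with probability $C\varepsilon^{1/4}/u$.

Counting cells as in Lemma 4.1, the expected number of these steps is at most $Cu^{-d}$. After a coupling failure, a nongeneric $Z_k$, or the first time that $\sigma_k\le t/2$, continue the local process with regular steps only.

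Suppose that neither kind of failure occurs. At each copied regular step, $|r^*-\sigma_k/s|\le\varepsilon$, while $|r^*-u|>\varepsilon$ by (4.3) and genericity. So $r^*>u$ exactly when $\sigma_k>t$. Moreover, the local clock is below $u$ when copying stops. Hence the local set at clock $u$ agrees in $U$ with the image of $X(t)$.

Finally, $P^{-1}B(w_i,u)$ and $S\cap B(v_i,t)$ differ by a set of volume $O(st^d)$. By Lemma 4.1, that set contains a point of $X(t)$ with probability $O(s)$. Lemma 4.8 now applies. For small $b$, all the errors, including (4.4), are bounded by positive powers of $t$. $\square$

**Theorem 4.10.** Suppose that Assumptions 1–3 hold. There are $\zeta>0$ and $\nu>0$ such that the following holds almost surely, for any given initial set.

(i) The points are uniformly distributed on $M$. More precisely,
$$\sup_f\left|\frac1k\sum_{i=1}^kf(y_i)-\frac1{\operatorname{vol}M}\int_Mf\,d\!\operatorname{vol}\right|=O(k^{-\zeta}),$$
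where the supremum is over all $1$-Lipschitz functions $f:\mathbf R^p\to[-1,1]$.

(ii) Every point of $M$ is within $\sigma_k$ of $X_k$, and
$$k\sigma_k^d=\nu\operatorname{vol}M+O(k^{-\zeta}).$$
The constant $\nu$ depends only on $d,\alpha,\tau,g$ and the version.

(iii) Suppose also that $\tau=0$, that the aimed version is run exactly, and that $g$ vanishes beyond some $\theta'\in[\theta,1)$. Then, for large $k$, distinct points of $X_k$ are at least $(1-\theta')\sigma_k$ apart.

**Proof.** By Lemma 4.1, each moment of $N_t(v)$ is bounded uniformly in $v$ and small $t$. Fatou's lemma gives the same bounds for $\pi$. Let $\omega$ be the volume of the unit ball of $\mathbf R^d$, and define $\nu$ so that $\pi$ has mean $\omega\nu$. Put $e_t(v)=N_t(v)/\omega-\nu$.

For the pairs in Lemma 4.9, the Cauchy–Schwarz inequality gives $\mathbf E[e_t(v_1)e_t(v_2)]=O(t^{\gamma/2})$. By Assumption 1, the remaining pairs have measure $O(t^c)$. So there is $\gamma_1>0$ such that
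$$\mathbf E\Big(\int_Ae_t\Big)^2\le Ct^{2\gamma_1}\qquad\text{for every Borel set }A\subset M.$$
Partition $M$ into $O(h^{-d})$ pieces of diameter at most $h=t^{\gamma_1/(d+1)}$. Replacing $f$ by a constant on each piece gives
$$\mathbf E\sup_f\Big|\int_Mfe_t\Big|\le C(h^{-d}t^{\gamma_1}+h)\le Ch.$$

On the other hand,
$$\frac1\omega\int_SfN_t=t^d\sum_{y\in X(t)}\big(f(y)+O(t)\big).$$
Outside $M$, the function $N_t$ vanishes except within $2t$ of $\partial M$, so $\mathbf E\int_{S\setminus M}N_t=O(t^a)$. Also $\mathbf E\,\#X(t)\le Ct^{-d}$. Hence, for some $\gamma_2>0$,
$$\mathbf E\sup_f\Big|t^d\sum_{y\in X(t)}f(y)-\nu\int_Mf\Big|\le Ct^{\gamma_2}.\tag{4.5}$$
By Lemma 2.3(ii), the closed balls of radius $t$ about $X(t)$ cover $M$. Therefore $\nu>0$.

Take $t_n=n^{-3/\gamma_2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely the supremum in (4.5) at $t_n$ is at most $1/n$ for all large $n$.

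If $t_{n+1}<\sigma_k\le t_n$, then $X(t_n)\subset X_k\subset X(t_{n+1})$. Both outer sets have $(\nu\operatorname{vol}M+O(1/n))\,t_n^{-d}$ points, because $t_{n+1}/t_n=1-O(1/n)$. This proves (i) and (ii) with $\zeta=\min\{1,\gamma_2/(3d)\}$.

For (iii), the ball $B(z_k,\sigma_k)$ is empty and $|y_{k+1}-z_k|\le\theta'\sigma_k$. So $\operatorname{dist}(y_{k+1},X_k)\ge(1-\theta')\sigma_k$. The claim follows because $\sigma_k$ decreases to $0$. $\square$

## 5. Illustrations of the algorithm

### 5.1. *Kakutani's problem in any dimension*

Take $\tau=0$, the aimed version, and $g=\mathbf 1_{[0,1]}$. Each new point is then uniform in the part of $M$ inside the largest empty ball. Theorem 4.10 shows that this sequence is almost surely uniformly distributed on every convex body and on every closed $C^2$ submanifold. For $M=[0,1]$ and $X_0=\{0,1\}$, we recover the theorem of Lootgieter and van Zwet.

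The theorem also allows a Gaussian profile of arbitrarily small variance, truncated at $\theta$. The resulting sequence is uniformly distributed, and its covering and separation radii have the optimal order $k^{-1/d}$.

### 5.2. *Curved and disconnected Pareto fronts*

In the projected setting, suppose that $\Pr(\mathcal P)$ has positive volume and a boundary of volume zero. By Lemma 3.1 and Theorem 4.10, the trial points that fall in $\Pr(\mathcal P)$ yield Pareto optimal solutions with uniformly distributed projections. The front need not be smooth or connected.

Uniformity of the projections differs from uniformity in area. For the problem DTLZ2 tested by Ju and Kim, the front is an octant of the unit sphere. Projection along $(1,1,1)$ multiplies area by a factor ranging from $1/\sqrt3$ to $1$. The intrinsic setting removes this distortion, since the octant satisfies Assumption 1. So does the closure of the front of DTLZ7, which is the graph of a smooth function over four rectangles.

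### 5.3. *Fixed bandwidth and deterministic trial points*

The next result concerns the selection rule of Ju and Kim in the favorable situation where every trial point is retained.

**Proposition 5.1.** Fix $\sigma,\delta>0$, and let $\phi$ be a sharing function or the Gaussian $e^{-r^2/2}$. Let $M\subset\mathbf R^d$ be a convex body containing a ball of radius greater than $\sigma+\delta$. Suppose that each $y_{k+1}\in M$ lies within $\delta$ of a minimizer of $D_\sigma(\cdot,X_k)$ over $X_k$. Then $(y_k)$ is not uniformly distributed on $M$.

**Proof.** Suppose that it is. Then $X_k$ becomes dense in $M$, and $D_\sigma(\cdot,X_k)/k$ converges uniformly to
$$\Phi(z)=\frac1{\operatorname{vol}M}\int_M\phi(|z-y|/\sigma)\,dy.$$
The selected points can therefore accumulate only at minimizers of $\Phi$ on $M$.

For a sharing function, $\Phi$ takes its maximum at all points of $M$ at distance at least $\sigma$ from $\partial M$, and it is smaller on $\partial M$. For the Gaussian, $\Phi$ is real analytic, and it is log-concave as a convolution of log-concave functions. An interior minimizer would make it constant on $M$, hence on $\mathbf R^d$, which is impossible.

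In both cases the minimizers lie within $\sigma$ of $\partial M$. A small neighborhood of the center of the given ball thus receives only finitely many points, a contradiction. $\square$

Randomness cannot simply be dropped either. Take $M=[0,1]$, $X_0=\{0,1\}$, $\tau=0$ and $y_{k+1}=z_k$. Gaps of equal length are then bisected from left to right. Halfway through each sweep, the proportion of points in $[0,1/2]$ approaches $2/3$.

## 6. Concluding remarks

We proved that the density function can take the place of the ordering of a biobjective front. With a self-tuned bandwidth and random trial points, it gives uniformly distributed solutions for any number of objectives.

The theorem concerns the placement of solutions. It assumes that (3.1) is solved and, in the intrinsic setting, that holes of the front are located and sampled with the accuracy of Assumption 3. It does not bound the function evaluations needed for these tasks, and we have not tried to optimize the exponent $\zeta$. We have not settled profiles of arbitrarily small support, positive thresholds on curved fronts, or a self-tuned rule that evaluates the density only at existing solutions.
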